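# On Sampled-Data Feedback Stabilization with Unknown Sampling Times of Bounded Spacing

Claude

*Autonomous unpublished manuscript*

*Abstract*— A sampled-data feedback $u=k(t,x(T_i))$ for long sampling intervals is normally designed after the times $T_i$ are given. We ask whether it can be designed before. For every stabilizable linear system and every $h>0$, however large, we construct one memoryless feedback that gives global exponential input-to-state stability for all partitions with gaps at most $h$. The feedback is periodic in $t$ and discontinuous in $x$. For controllable systems the decay rate is arbitrary. In general, neither time-invariant nor linear time-varying feedback can achieve this, and the estimate cannot be uniform in $h$. The result extends locally to $C^1$ systems with stabilizable linearization, and semi-globally to two classes of nonlinear systems.

## I. INTRODUCTION

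Let $f$ be $C^1$ and consider

$$\dot x=f(x,u),\quad (x,u)\in\mathbb R^n\times\mathbb R^m,\quad f(0,0)=0. \tag{1}$$

Given a partition $0\le T_1<T_2<\dots$ with $T_i\to\infty$, write $\hat x(t):=x(T_i)$, $t\in[T_i,T_{i+1})$, for the held sample. A sampled-data feedback is a law

$$u(t)=k(t,\hat x(t)). \tag{2}$$

In [1], following [2], [3], system (1) is called semi-globally asymptotically stabilizable by sampled-data feedback (SDF-SGAS) if, for each $R>0$ and each partition with $T_1=0$, some law (2) makes the origin stable and attracts the ball $|x|\le R$ to it. There $k$ may depend on the partition, so the age $t-T_i$ of the sample is built into the feedback.

*Can $k$ be chosen before the partition?* We study this question for *$h$-partitions*, those with $T_{i+1}-T_i\le h$ for all $i$. The feedback then knows only that its sample was taken in $(t-h,t]$. It has no memory, so it cannot record when the sample arrived.

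Known results on feedbacks that serve a whole family of partitions mostly require small gaps; see [4], [5] and the survey [6]. Generalized holds [7] and the constructions of [2], [3] allow long gaps, but use the sampling times. Closest in spirit is the theorem of Miller and Davison [8], which tolerates an unknown delay with an arbitrarily large bound. Their delay is constant, however, and their periodic controller has memory. To our knowledge, no earlier result gives a law (2) for all $h$-partitions with both $h$ and the stabilizable plant arbitrary.

Our construction makes the plant state carry the missing information. Signalling through the state goes back to Witsenhausen [9]. We also borrow the rescaling of Brockett and Liberzon [10] and the idle intervals of act-and-wait control [11]. No result of [1] is used.

We first treat

$$\dot x=Ax+Bu+d(t), \tag{3}$$

where $d$ is measurable and locally bounded, and we seek the estimate

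$$|x(t)|\le Ce^{-\gamma(t-T_1)}|x(T_1)|+C\sup_{T_1\le s\le t}e^{-\gamma(t-s)}|d(s)|,\quad t\ge T_1. \tag{4}$$

It suffices to solve the following problem on one time interval and at one scale. Let $0<\theta\le1/2$ and $P>h$.

**Property 1:** There exist $\delta\in(0,1)$ and a bounded Borel map $\kappa:[0,P)\times\mathbb R^n\to\mathbb R^m$, vanishing for $t<h$ and for $|x|\le\delta$, such that for every $h$-partition with $T_1=0$ the solutions of (3) with $u=\kappa(t,\hat x)$ satisfy

$$|x(0)|\le1,\ \ |d|\le\delta\quad\Longrightarrow\quad|x(P)|\le\theta.$$

**Lemma 1:** Property 1 implies the existence of a Borel map $k$, periodic in $t$, vanishing for $0\le t<h$ and with $|k(t,x)|\le C|x|$, such that (4) holds with $\gamma=P^{-1}\ln(1/\theta)$ for all $h$-partitions.

**Proof:** Let $L$ bound $|\kappa|$ and, on $[0,P]$, all the solutions in Property 1. Choose an integer $N\ge1$ with $4(1+\|B\|)L\theta^N\le\delta$. Put $\Lambda_\ell:=\{\theta^{\ell+Nj}:j\in\mathbb Z\}$ and

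$$k(t,x):=\sum_{\lambda\in\Lambda_\ell}\lambda\,\kappa(t-\ell P,x/\lambda),\qquad t\in[\ell P,(\ell+1)P).$$

This map has period $NP$. Only terms with $\lambda<|x|/\delta$ contribute, so $|k|\le2L|x|/\delta$. Since $k=0$ on $[\ell P,\ell P+h)$, adding $\ell P$ to the partition does not change the solution.

Suppose that $\lambda\in\Lambda_\ell$, $|x(\ell P)|\le\lambda$, and $|d|\le\delta\lambda/2$ on $[\ell P,(\ell+1)P]$. While $|\hat x|\le L\lambda$, the terms of larger scale vanish. Those of smaller scale add at most $\delta\lambda/2$ to the disturbance. Induction over the sampling times and Property 1 give $|x|\le L\lambda$ on this interval, and

$$|x((\ell+1)P)|\le\theta\lambda\in\Lambda_{\ell+1}. \tag{5}$$

Let $t_0=\ell P$ be the first multiple of $P$ with $t_0\ge T_1$. Fix $t\ge t_0$, set $d=0$ after time $t$, and take any

$$S>|x(t_0)|+(2/\delta)\sup_{t_0\le s\le t}e^{\gamma(s-t_0)}|d(s)|.$$

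Pick $\lambda\in\Lambda_\ell\cap[S,\theta^{-N}S]$. Iterating (5) gives $|x(t)|\le L\theta^{-N-1}Se^{-\gamma(t-t_0)}$. Gronwall's inequality on $[T_1,t_0]$ completes the proof. •

Section II establishes Property 1 for controllable pairs and gives limits on what can be improved. Section III treats nonlinear systems.

## II. THE MAIN RESULT

**Theorem 1 (Main Result):** Let $h,\gamma>0$, and assume that every uncontrollable eigenvalue of $(A,B)$ has real part less than $-\gamma$. Then there exist $C>0$ and a Borel map $k$, periodic in $t$, vanishing for $0\le t<h$ and with $|k(t,x)|\le C|x|$, such that (4) holds for every $h$-partition and every solution of (2), (3).

**Remark 1:** The proof sends large states along a fast reference trajectory. Position on that trajectory nearly determines the time of a sample, and the deviation from it can then be measured and removed. Small states must be left behind, for stability. The danger is a state that joins the reference too late, and Lemma 3 excludes this.

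The first tool brings a scalar to zero without using the sampling times. The scalar waits until a shrinking envelope reaches it, and then follows the envelope.

**Lemma 2:** Let $\psi$ decrease linearly from $E$ to $0$ on $[s',s'']$, let $\hat\xi$ be a step function, and let $\dot\xi=\nu+\omega$, where

$$\nu(t):=\begin{cases}\dot\psi\,\operatorname{sgn}\hat\xi(t),&|\hat\xi(t)|>\psi(t),\\0,&\text{otherwise.}\end{cases} \tag{6}$$

Assume that $|\xi(s')|\le E$, and that $|\hat\xi-\xi|\le\eta_0$ at the left endpoint of every step. Put $\eta(t):=\eta_0+\int_{s'}^t|\omega|$. Then $|\xi|\le\psi+\eta$. If $\xi(s')\le0$, then also $\xi\le\eta$.

**Proof:** We use induction over the steps. Consider a step starting at $s$ with $\hat\xi\ge0$. On it $\int_s^t\nu=-D$, where

$$D=\big(\min\{\hat\xi,\psi(s)\}-\psi(t)\big)^+\in[0,\hat\xi].$$

Therefore

$$-\eta_0\le\xi(s)-D\le\psi(t)+\max\{\xi(s)-\hat\xi,\ \xi(s)-\psi(s)\}\le\psi(t)+\eta(s).$$

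The case $\hat\xi<0$ is symmetric, and the first claim follows. For the second, note that $\nu\le0$ on steps with $\hat\xi\ge0$, while $\xi(s)+\int_s^t\nu\le\eta_0$ on the others. •

Whatever $\hat\xi$ is, (6) gives $\int|\nu|\le E$.

**Lemma 3:** Let $b=Bu_0$ be a unit vector and let $t_2:=4h+3$. There is $E_0>0$ with the following property. For every $\rho\in(0,1)$ and all sufficiently small $\delta>0$ there is a bounded Borel feedback on $[0,t_2)$, vanishing for $t<h$ and for $|x|\le\delta$, such that for every $h$-partition with $T_1=0$, each solution of (3) with $|x(0)|\le1$ and $|d|\le\delta$ satisfies $|x|\le E_0$ on $[0,t_2]$ and one of

$$|x(t)|\le\rho E_0\quad\forall t\in[t_2-h,t_2], \tag{7a}$$

$$b\cdot x(t)\ge1\quad\forall t\in[t_2-h,t_2]. \tag{7b}$$

**Proof:** Put $a:=1+\|A\|$, $c:=(1+h)e^{ah}$ and $t_1:=2h+2$, and let $\delta\le\rho/(6c)$. If $u=0$ on $[s,t]$ and $t-s\le h$, then

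$$|x(t)|\le c\max\{|x(s)|,\delta\}. \tag{8}$$

Call a state *high* if $b\cdot x>\rho/4$, and *low* otherwise. Apply $u=6ac\,e^{7at}\mu\,u_0$. Here $\mu=0$ if $t<h$ or $|\hat x|\le\delta$, and otherwise:

- on $[h,t_1)$, $\mu=1$ if $|\hat x|>\rho$, and $\mu=\rho$ if not;
- on $[t_1,t_2)$, $\mu=1$ if $\hat x$ is high, and $\mu=-\rho$ if it is low.

For $\lambda\in\{\rho,1\}$, the bound

$$|x(t)|\le\lambda c\,e^{7at} \tag{9}$$

is preserved while $|\mu|\le\lambda$, by comparison. It implies $|Ax+d|\le\lambda ac\,e^{7at}$. Let $g(x):=2b\cdot x-|x|$, so that $g(x)\ge-3|x|$. Under (9), almost everywhere,

$$\mu=\lambda\ \Rightarrow\ \dot g\ge3\lambda c,\qquad\quad \mu=\pm\lambda\ \Rightarrow\ \pm\,b\cdot\dot x\ge5\lambda c. \tag{10}$$

With $\lambda=1$, (9) always holds, so we take $E_0:=ce^{7at_2}$. With $\lambda=\rho$, it holds up to time $t_1$ whenever $|\hat x|\le\rho$.

*Step 1.* We claim that

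$$g(x(t))\ge-3c\delta \tag{11}$$

on $[t_1-h,t_1]=[h+2,2h+2]$. Within $[h,t_1]$, (11) holds by (8) when $\mu=0$, and $g$ increases by (10) when $\mu\ne0$. So (11) persists once it is reached.

If $\mu=1$ throughout $[h,h+1)$, then $g(x(h))\ge-3c$ gives $g(x(h+1))\ge0$. Otherwise $|x(s)|\le c\rho$ for some $s\in[h,h+1)$. Then $g(x(s))\ge-3c\rho$, and $g$ grows at rate at least $3c\rho$ until (11) holds. This proves the claim.

Note that a low state satisfying (11) has $|x|=2b\cdot x-g\le\rho$.

*Step 2.* Let $s^*\le t_1+h$ be the first sampling time not less than $t_1$. We claim that if $x(s^*)$ is low, then (9) holds at $s^*$ with $\lambda=\rho$.

If $s^*=t_1$, this follows from Step 1. Otherwise the preceding sample was taken in $[t_1-h,t_1)$. If it is high, then $\mu=1$ on $[t_1,s^*)$, so (11) persists and $|x(s^*)|\le\rho$. If it is low, its norm is at most $\rho$, and $|\mu|\le\rho$ for as long as it is held. The claim follows in both cases.

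*Step 3.* If $x(s^*)$ is high, (10) shows that all later samples are high and that $b\cdot\dot x\ge5c$. This gives (7b), since $s^*+1\le t_2-h$.

If $x(s^*)$ is low, then until the next sample either $\mu=-\rho$ and $b\cdot x$ decreases, or $\mu=0$ and $|x|\le c\delta<\rho/4$. So the next sample is low and still satisfies (9) with $\lambda=\rho$. Induction gives (7a). •

**Proof of Theorem 1:** In a Kalman decomposition, the uncontrollable component satisfies (4) and enters the controllable one as a disturbance. We may therefore assume that $(A,B)$ is controllable. By Lemma 1, it suffices to establish Property 1 for every $\theta\in(0,1/2]$, with $P$ bounded independently of $\theta$.

Below, the constants in $O(\cdot)$ depend neither on the partition and the solution, nor on the parameters $\theta,\rho,\delta,\varepsilon,Q$.

**Case 1: $n=1$.** We may take $B=1$. Replace $\hat x$ by $0$ whenever $|\hat x|\le\delta$. Apply $u=0$ on $[0,h)$ and $u=-A\hat x$ on $[h,2h)$. Then $|x(2h)|\le E$ for a fixed $E$.

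The sample held at time $2h$ was taken after time $h$, and since then $\dot x=A(x-\hat x)+d$. Hence it equals $x(2h)+O(\delta)$. On $[2h,2h+\varepsilon)$ apply $u=\nu$ from (6), with $\hat\xi=\hat x$. Lemma 2 with $\omega=Ax+d$ gives $x(2h+\varepsilon)=O(\varepsilon+\delta)$. Take $\varepsilon$ and $\delta$ small, and set the feedback to zero outside a bounded set containing all these solutions.

**Case 2: $n\ge2$.** Use Lemma 3 on $[0,t_2)$.

*Step 1: directions of correction.* As $s$ ranges over any interval, the subspaces $e^{-As}\operatorname{im}B$ span $\mathbb R^n$. We can therefore choose successively $s_i\in t_2+i(h+3)+[0,1]$ and $b_i=Bu_i$, $i=1,\dots,n$, so that the vectors $v_i:=e^{-As_i}b_i$ form a basis.

There are at most countably many subspaces $\ker(e^{A\tau}-I)$. They are $A$-invariant, so no proper one contains $\operatorname{im}B$. After perturbing the $b_i$ we may thus assume

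$$e^{A\tau}v_i=v_i\quad\Longrightarrow\quad e^{A\tau}=I. \tag{12}$$

Let $q_1,\dots,q_n$ be the dual basis. The intervals $I_i:=[s_i-h,s_i+1]$ are disjoint and lie to the right of $t_2+1$.

*Step 2: the reference.* We construct a solution of $\dot r=Ar+Bw$ on $[t_2,s_n+2]$, with $w$ piecewise continuous, such that:

(a) $r(t_2)=r(s_n+2)=0$, and $r\ne0$ on $(t_2,s_n+1]$;

(b) $w=u_0$ and $|Ar|\le1/2$ on a short interval $[t_2,t_3]$;

(c) $\dot r(t)=e^{At}v_{i+1}$ on $I_i$, where $v_{n+1}:=v_1$.

Solutions with constant input satisfy $\ddot r=A\dot r$, and $[A\ B]$ is onto. This gives arcs satisfying (c). We move them off the origin by adding a large vector from the nonzero subspace $\{x:Ax\in\operatorname{im}B\}$.

It remains to join two nonzero states in a prescribed time while avoiding the origin. Take any smooth joining trajectory; it is nonzero near its ends. By controllability and compactness, there are finitely many smooth trajectories that vanish at both ends and whose values span $\mathbb R^n$ at each of the remaining times. Adding a generic small linear combination of them makes the trajectory transversal to $\{0\}$. Since $n\ge2$, it then misses the origin.

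*Step 3: reading a sample.* Let $Q$ be large. For $x\in\mathbb R^n$, let $\hat s$ be the least minimizer of $|x-Qr(s)|$ over $s\in I_i$, and define the Borel function

$$W_i(x):=q_i\cdot e^{-A\hat s}\big(x-Qr(\hat s)\big).$$

We claim that, uniformly for $s\in I_i$ and bounded $\zeta$,

$$W_i\big(Qr(s)+e^{As}\zeta\big)=q_i\cdot\zeta+O(1/Q). \tag{13}$$

Put $\tau:=s-\hat s$ and $\Gamma(\tau):=\int_0^\tau e^{At}v_{i+1}\,dt$. By (c), $r(s)-r(\hat s)=e^{A\hat s}\Gamma(\tau)$. So the left side of (13) equals

$$Q\,q_i\cdot\Gamma(\tau)+q_i\cdot e^{A\tau}\zeta.$$

Minimality of $\hat s$ gives $\Gamma(\tau)=O(1/Q)$. Since $\Gamma'$ never vanishes and $|\tau|\le h+1$, we have $\tau=\tau_0+\sigma$ with $\Gamma(\tau_0)=0$ and $\sigma=O(1/Q)$.

Now $0=A\Gamma(\tau_0)=e^{A\tau_0}v_{i+1}-v_{i+1}$, so $e^{A\tau_0}=I$ by (12). Hence $\Gamma(\tau)=\Gamma(\sigma)$ and $e^{A\tau}=I+O(1/Q)$. Finally $q_i\cdot\Gamma(\sigma)=O(\sigma^2)$, because $q_i\cdot v_{i+1}=0$. This proves (13).

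*Step 4: the feedback.* Let $P<s_n+2$ be the first time after $s_n+1$ at which $Q|r|=\theta/2$. Choose $E$ so that $|q_i\cdot e^{-At_2}x|\le E-1$ for all $i$ and all $|x|\le E_0$.

On $[t_2,P)$ put $u=0$ if $|\hat x|\le\theta/4$. Otherwise put

$$u=Qw(t)+\sum_{i=1}^n\nu_iu_i. \tag{14}$$

Here $\nu_i$ is given by (6) on $[s_i,s_i+\varepsilon)$, with $\hat\xi=W_i(\hat x)$, and vanishes elsewhere.

In case (7a), if $\rho$ and $\delta$ are small, the input remains zero and $|x|\le\theta/4$ up to time $P$.

In case (7b), suppose first that (14) is applied to all samples. Put $\zeta:=e^{-At}(x-Qr)$. Since $\int|\nu_i|\le E$, we have $\zeta=O(1)$. Since $e^{-At}b_i=v_i+O(\varepsilon)$ on the support of $\nu_i$,

$$q_i\cdot\dot\zeta=\nu_i+\omega_i,\qquad\int_{t_2}^P|\omega_i|=O(\varepsilon+\delta).$$

In particular $|q_i\cdot\zeta(s_i)|\le E$ for small $\varepsilon$ and $\delta$.

Every sample used by $\nu_i$ was taken in $I_i$. By (13), Lemma 2 therefore applies to $\xi=q_i\cdot\zeta$ with $\eta_0=O(1/Q+\varepsilon+\delta)$. It follows that

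$$|x-Qr|=O(1/Q+\varepsilon+\delta)<\theta/4\quad\text{on }[s_n+1,P], \tag{15}$$

when $Q$ is large and $\varepsilon,\delta$ are small. Thus $|x(P)|\le\theta$.

It remains to check that this solution never enters the ball $|x|\le\theta/4$, so that it is the true closed-loop solution. For large $Q$:

- on $[t_2-h,t_2]$ we have $b\cdot x\ge1$, by (7b);
- on $[t_2,t_3]$ we have $b\cdot\dot x\ge Q/2-O(1)>0$, by (b);
- on $[t_3,s_n+1]$ we have $|x|\ge Q\min|r|-O(1)>1$, by (a);
- on $[s_n+1,P]$ we have $|x|>\theta/4$, by (15) and the choice of $P$.

This establishes Property 1. •

The next result shows that Theorem 1 needs the time dependence, the bound $h$, and the nonlinearity of $k$.

**Proposition 1:** Let $d=0$. In (i) and (ii), assume that $A$ has more than $\operatorname{rank}B$ eigenvalues in the open right half-plane, counted with multiplicity.

(i) For all large $h$ and every time-invariant map $k(x)$, there are arbitrarily small initial states whose solution is unbounded for some $h$-partition.

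(ii) There are $c,\lambda>0$ such that, if a law (2) satisfies (4) for all $h$-partitions, with $h\ge1$, then $C\ge ce^{\lambda h}$.

(iii) For $\dot x=u$, $x\in\mathbb R$, no law $u=K(t)\hat x$ with $K$ locally integrable satisfies (4) for all $h$-partitions with $\gamma>h^{-1}\ln16$.

**Proof:** Project onto the unstable spectral subspace to obtain $\dot\xi=A_+\xi+B_+u$. Choose $p\ne0$ with $p^\top B_+=0$. The nonzero linear functional $\phi:=p\cdot A_+\xi$ equals $p\cdot\dot\xi$ along solutions.

(i) Under a constant input, $\phi(t)=p\cdot e^{A_+t}\dot\xi(0)$. These functions form a finite-dimensional space on which differentiation has all its eigenvalues in the open right half-plane. Hence, for large $h$, they all satisfy $\max_{[h-1,h]}|\phi|\ge2|\phi(0)|$. Choosing each gap suitably in $[h-1,h]$ at least doubles $|\phi|$ at every sample.

(ii) Fix a unit vector $x_0$ at which $\phi\ne0$. For $s\in[0,1]$, let $\xi_s$ be the projected solution with $T_1=s$, $T_2=h$ and $x(s)=x_0$. Its input is $k(t,x_0)$ for every $s$, so

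$$\xi_0(h)-\xi_s(h)=e^{A_+(h-s)}\big(\xi_0(s)-\xi_0(0)\big).$$

The identity $p\cdot(\xi_0(1)-\xi_0(0))=\int_0^1p\cdot A_+\xi_0\,dt$ bounds $\max_s|\xi_0(s)-\xi_0(0)|$ below by a positive constant independent of $k$ and $h$. The claim follows.

(iii) Let $J$ be the integral of $-K$ over an interval of length $h$ that starts with a sample. If $|1-J|\ge1/2$, take no further sample in it. Otherwise sample once, where the integral reaches $J/2$. The state is multiplied by $1-J$ or by $(1-J/2)^2$, respectively, and this factor has modulus at least $1/16$. Repeat on consecutive intervals. •

**Remark 2:** The constants in Theorem 1 are very large, and measurement errors are not covered. We do not know whether $k$ can be taken continuous, or linear in $x$ when no rate is prescribed. Part (ii) excludes only an estimate that is uniform over all partitions.

## III. APPLICATIONS

Throughout this section, $(A,B)$ is the linearization of (1) at the origin, $h>0$ is arbitrary, and $\gamma>0$ satisfies the assumption of Theorem 1. In particular, $(A,B)$ is stabilizable.

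**Corollary 1:** There are $r_0,C'>0$ such that the feedback of Theorem 1, applied to (1), gives

$$|x(t)|\le C'e^{-\gamma(t-T_1)}|x(T_1)| \tag{16}$$

for every $h$-partition and every $|x(T_1)|\le r_0$.

**Proof:** Put $d:=f(x,u)-Ax-Bu$. Given $\varepsilon>0$, we have $|d|\le\varepsilon(|x|+|\hat x|)$ while the solution stays in a small enough ball. Let $D(t):=\sup_{T_1\le s\le t}e^{\gamma(s-T_1)}|x(s)|$. By (4),

$$D(t)\le C|x(T_1)|+C\varepsilon(1+e^{\gamma h})D(t).$$

For small $\varepsilon$ this gives $D\le2C|x(T_1)|$. For small $r_0$ the solution therefore never leaves the ball. •

For the semi-global results we take $T_1=0$, as in the definition of SDF-SGAS. We use two facts.

**Fact 1:** Let $A+BK$ be Hurwitz, with strict quadratic Lyapunov function $V$. There is $t_*>0$ such that, for all small $x(0)$, the constant input $Kx(0)$ makes $V$ nonincreasing on $[0,t_*]$. This follows from $|x(t)-x(0)|=O(t|x(0)|)$.

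Fix a sublevel set $\Omega$ of $V$ on which Fact 1 holds. Take it so small that uncontrolled solutions from $\Omega$ remain in $|x|\le r_0$ for time $h$.

**Fact 2:** Suppose that, for all $h$-partitions, a feedback on $[0,t^\sharp)$ brings every $|x(0)|\le R$ into $\Omega$ at time $t^\sharp$, with a uniform bound $|x(t)|\le C|x(0)|$. Continuing with $k(t-t^\sharp,x)$ from Theorem 1 then gives (16) for $|x(0)|\le R$, with a larger $C'$. Indeed, this feedback is zero until the next sample, and Corollary 1 applies from that sample on.

Consider first

$$\dot x_i=x_{i+1}\ \ (i<n),\qquad\dot x_n=\varphi(x)+u, \tag{17}$$

where $\varphi\in C^1$ and $\varphi(0)=0$. No growth condition is imposed, so uncontrolled solutions may escape in a time much shorter than $h$.

**Proposition 2:** For system (17) and all $R,h,\gamma>0$, there are $C'$ and one Borel feedback (2) such that (16) holds for every $|x(0)|\le R$ and every $h$-partition with $T_1=0$.

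**Proof:** Let $\tau:=t_*/3$. For large $\lambda$, the function

$$\sigma(x):=\sum_{j=0}^{n-1}\binom{n-1}{j}\lambda^{-j}x_{j+1}-3R$$

takes values in $[-5R,0)$ on $|x|\le R$. Define $U\in C^1$ by $\dot\sigma=1+\lambda^{1-n}(u-U(x))$. Under $u=U(x)$ the system is affine and $\dot\sigma=1$. Let $\Phi_t$ be its flow.

Let $\Pi x$ be obtained from $x$ by changing the last coordinate so that $\sigma(\Pi x)=\max\{\sigma(x),0\}$. Put

$$Z(x):=\Phi_{-\sigma(\Pi x)}(\Pi x),\qquad\bar x(t):=\Phi_t(\Pi x(0)).$$

The map $Z$ is locally Lipschitz, and $Z(\bar x(t))=\Pi x(0)$ for all $t\ge0$. Moreover,

$$(1+\lambda^{-1}d/dt)^{n-1}\bar x_1=3R+t.$$

Hence $\bar x_1=3R+t-(n-1)/\lambda+p(t)e^{-\lambda t}$, where $p$ is a polynomial of degree less than $n-1$ whose coefficients grow at most polynomially in $\lambda$. So, as $\lambda\to\infty$, $\bar x(\tau)$ tends to $x^*:=(3R+\tau,1,0,\dots,0)$, uniformly for $|x(0)|\le R$. For $n=1$ only the first entry is present.

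Polynomial interpolation of $x_1$ gives an input $u^*$ that steers $x^*$ to $0$ in time $\tau$. It steers a compact neighborhood $\mathcal N$ of $x^*$ into $\Omega$. Fix $\lambda$ so that all the points $\bar x(\tau)$ lie in the interior of $\mathcal N$. For small $\varepsilon\in(0,\tau]$, apply three laws in turn.

On $[0,\varepsilon)$ use $u=\lambda^{n-1}\nu$, with $\nu$ from (6), $E=5R$ and $\hat\xi=\sigma(\hat x)$. Since $\int|u|$ is bounded, the solution stays in a compact set independent of $\varepsilon$. Its first $n-1$ coordinates change by $O(\varepsilon)$. By Lemma 2, $\sigma\le O(\varepsilon)$ throughout and $\sigma(x(\varepsilon))=O(\varepsilon)$. Thus

$$x(\varepsilon)=\Pi x(0)+O(\varepsilon),\qquad Z(x(s))=\Pi x(0)+O(\varepsilon)\quad\text{for }s\le\varepsilon.$$

On $[\varepsilon,\varepsilon+\tau)$ use $u=U(\Phi_{t-\varepsilon}(Z(\hat x)))$. Let $D(t):=\sup_{0\le s\le t}|x(\varepsilon+s)-\bar x(s)|$. While $D\le1$, the input at time $\varepsilon+t$ differs from $U(\bar x(t))$ by $O(\varepsilon+D(t))$, whenever the sample was taken. Gronwall's inequality gives $D(\tau)=O(\varepsilon)$, so $x(\varepsilon+\tau)\in\mathcal N$.

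On $[\varepsilon+\tau,\varepsilon+2\tau)$ use the shifted input $u^*$. The state ends in $\Omega$.

Finally, replace these three laws by $u=K\hat x$ whenever $\hat x\in\Omega$. By Fact 1, a solution once sampled in $\Omega$ stays there. Solutions starting in $\Omega$ have $V$ nonincreasing, and the others are uniformly bounded. Hence Fact 2 applies. •

Consider next the multi-input version of the integrator systems of [1]:

$$\dot z=F(z,y),\qquad\dot y=u,\qquad x=(z,y),\quad y\in\mathbb R^m. \tag{18}$$

Assume that solutions of $\dot z=F(z,y(t))$ exist and are uniformly bounded on bounded time intervals, for bounded sets of initial states and inputs. This holds, for instance, if $F$ is globally Lipschitz.

**Proposition 3:** Under this assumption, let $m\ge2$, and let (18) be SDF-SGAS with stabilizable linearization. Then, for all $R,h>0$, there are $C'$ and one Borel feedback (2) such that (16) holds for every $|x(0)|\le R$ and every $h$-partition with $T_1=0$.

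**Proof:** Fix a unit vector $v\in\mathbb R^m$. Let $\Omega'\subset\Omega$ be a smaller sublevel set of $V$, to be chosen last.

On $[0,t_*)$ use $u=K\hat x$ if $\hat x\in\Omega'$. Otherwise apply (6), with $E=R+1$, to each component of $y-v$. By Fact 1 and Lemma 2, either $x(t_*)\in\Omega'$ or $y(t_*)=v$. We follow solutions of the second kind first.

On $[t_*,t_*+h)$ use $u=0$. Then, until $t':=t_*+2h$, use $u=v$ if $\hat y$ lies on the segment $S:=[v,(1+h)v]$, and $u=0$ otherwise. For the sample held at $t'$, the position of $\hat y$ on $S$ determines the sampling time. Hence $x(t')$ is a continuous function of that sample. It lies in a compact set $\mathcal K\subset\{y=(1+h)v\}$ independent of $\Omega'$.

By SDF-SGAS, every state can be steered into $\operatorname{int}\Omega$, and by Fact 1 it can be kept there. Compactness gives a time $T$ at which every point of $\mathcal K$ can be placed in $\operatorname{int}\Omega$. By compactness again, $\mathcal K$ is a finite union of compact sets $\mathcal K_j$, each of which is steered there by a single path $y_j:[0,T]\to\mathbb R^m$.

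For uniformly bounded paths, $z(T)$ depends continuously on $y_j$ in $L^1$. We may therefore replace $y_j$ by a Lipschitz path that rests at finitely many points, the last one near $y_j(T)$. It may move between them along any polygonal arcs in a fixed large ball, provided that it moves quickly enough. The resting points may also be perturbed.

Since $m\ge2$, the complement of a finite polygonal tree and finitely many points in an open ball is connected. We can thus choose the arcs one at a time, so that $S$ and the paths form an embedded tree missing the origin. Different paths meet only at their starting point $(1+h)v$, which they leave immediately.

On $[t',t'+T)$ use $u=\dot y_j(t-t')$ in either of the following situations:

- $\hat y$ lies on the $j$-th path and not on $S$;
- $\hat y\in S$, and $j$ is the least index for which $\mathcal K_j$ contains the value of $x(t')$ computed from $\hat x$.

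Otherwise use $u=0$. Every new sample confirms the index already chosen, so $x(t'+T)\in\Omega$.

Finally, choose $\Omega'$ so small that its projection to $y$-space misses the tree, and uncontrolled solutions from it stay in $\Omega$ for time $2h+T$. Solutions with $x(t_*)\in\Omega'$ then receive no further input before $t'+T$, and they also end in $\Omega$. Solutions starting in $\Omega'$ satisfy $|x(t)|\le C|x(0)|$, and the others are uniformly bounded. Fact 2 completes the proof. •
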